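# Accelerated Gauss–Newton methods for rank-deficient least squares, and an $\epsilon^{-11/6}$ evaluation bound for equality-constrained optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many residual and Jacobian evaluations a deterministic method needs to make either the residual or the scaled gradient of a possibly rank-deficient least-squares problem small, when second derivatives are bounded and Lipschitz continuous but are not evaluated. Our dimension-free upper and lower bounds agree up to a constant factor and an additive logarithm. For quadratic residuals, the answer is the $5/6$ power of the classical Gauss–Newton bound.

We then consider any number of nonconvex equality constraints, with the same smoothness, an objective bounded near the feasible set, and no constraint qualification. With equal primal and dual tolerances $\epsilon$, we find a relative KKT point or an approximate critical point of the infeasibility in $\mathcal O(\epsilon^{-11/6})$ evaluations of the functions and their first derivatives, instead of $\mathcal O(\epsilon^{-2})$. For the stopping test used in target following, no deterministic first-derivative method has a smaller exponent.

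# 1 Introduction

Most software for the nonlinear least-squares problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|r(x)\|^2,\qquad r:\mathbb R^n\to\mathbb R^m, \tag{1.1}$$

asks its user for the residual $r$ and the Jacobian $J$, and for nothing else. Since $J$ may lose rank and the optimal residual may or may not vanish, Cartis, Gould and Toint [4] proposed to stop when

$$\|r(x)\|\le\epsilon_p\qquad\text{or}\qquad \|g_r(x)\|\le\epsilon_d,\quad\text{where } g_r(x)\overset{\rm def}{=}\frac{J(x)^Tr(x)}{\|r(x)\|}. \tag{1.2}$$

They bounded the cost of meeting (1.2) by cubic regularization, which needs second-order information. They also reduced equality-constrained optimization to a sequence of such problems, with residuals of size $\epsilon_p$, and obtained the bound $\mathcal O(\epsilon_d^{-3/2}\epsilon_p^{-1/2})$. At equal tolerances this is $\mathcal O(\epsilon^{-2})$, the same as for steepest descent [5]. Their underlying question is whether constraints and rank deficiency make optimization intrinsically more expensive. We study it for methods that use first derivatives only.

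Let $\rho_0=\|r(x_0)\|$, and let $L_1$ and $L_2$ be Lipschitz constants of the first and second derivatives of $r$. The global phase of a regularized or damped Gauss–Newton method costs $\mathcal O(h)$ evaluations [12, 13], where

$$h\overset{\rm def}{=}L_1\rho_0\,\epsilon_d^{-2}.$$

Lower bounds for such methods are given in [14]. In unconstrained minimization, a Lipschitz Hessian lowers the first-derivative exponent from $2$ to $7/4$ [1, 8, 11], and Zhou [15] has shown that $7/4$ is optimal for deterministic methods.

This gain does not transfer directly to constraints. The Lipschitz constants of a quadratic penalty function are of order $1/\epsilon$, which turns $\epsilon^{-7/4}$ into $\epsilon^{-5/2}$. When the feasible set is imposed exactly, an $\Omega(\epsilon^{-2})$ barrier persists despite higher-order smoothness [16]. The improvements of [6, 7], which need no constraint qualification, use derivatives of order two or more.

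We prove three results, assuming throughout that second derivatives are bounded and Lipschitz continuous. The lower bounds concern deterministic first-derivative methods, with no restriction on the dimensions.

1. For $\epsilon_p\le\rho_0/2$ and large $h$, the evaluation complexity of (1.2) is of order
$$E\overset{\rm def}{=}h^{5/6}+\min\big\{h,\ \rho_0L_1^{1/2}L_2^{1/4}\epsilon_d^{-7/4}\big\}, \tag{1.3}$$
up to an additive logarithm (Theorems 3.1 and 3.4). The first term dominates when the residual is small, and it is necessary even for quadratic residuals.

2. Suppose that the objective is bounded near the feasible set and that $\epsilon_d^2\le\frac34L_1\epsilon_p$. Then the equality-constrained problem can be solved, in the sense of [4], with
$$\mathcal O\big(\epsilon_d^{-5/3}\epsilon_p^{-1/6}+\epsilon_d^{-7/4}\big) \tag{1.4}$$
first-derivative evaluations (Theorem 5.1). There is no constraint qualification and no explicit dependence on the number of constraints. At equal tolerances, (1.4) is $\mathcal O(\epsilon^{-11/6})$.

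3. For the stopping test of the target-following method in [4], the order (1.4) is optimal whenever $\epsilon_p\ge\epsilon_d$. For the weaker KKT test in which the multiplier is free, the exponent in $\epsilon_d$ exceeds $7/4$ whenever $\epsilon_p=\epsilon_d^{\,a}$ with $a>1$ (Theorem 5.3). Thus equality constraints make first-derivative optimization strictly more expensive.

Our method combines the "convex until proven guilty" principle of Carmon, Duchi, Hinder and Sidford [1], the energy function of [8], and the momentum schedule for small gradients of Lee, Park and Ryu [10], which builds on [9]. What makes them applicable here is that, in the Levenberg–Marquardt metric, the least-squares function is close to a cubic polynomial along every short line, however large the Jacobian is. Our hard problems borrow the scalar force $u^2(u-1)$ from [3] and the idea of slowing each link of a chain from [15]. We realize them with quadratic residuals, in such a way that the whole Jacobian reveals nothing more than the gradient does about the hidden directions.

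Section 2 describes the basic accelerated sweep. Section 3 gives the upper and lower bounds for (1.1). Section 4 states the algorithm for equality constraints, and Section 5 analyzes its complexity and optimality. Section 6 lists what remains open.

# 2 An accelerated Gauss–Newton sweep

## 2.1 Assumptions and description of the sweep

Unmarked norms are Euclidean. For all $x,x',u,v\in\mathbb R^n$ we assume the following.

**AR.1** $r$ is twice continuously differentiable and $\|r''(x)[u,v]\|\le L_1\|u\|\|v\|$, with $L_1>0$.

**AR.2** $\|(r''(x)-r''(x'))[u,v]\|\le L_2\|x-x'\|\|u\|\|v\|$, with $L_2\ge0$.

The constants $L_1$ and $L_2$ are known to the algorithm. An *evaluation* is the computation of $r$ and $J$ at one point.

A sweep starts from a point $x$ with $\rho=\|r(x)\|>0$ and a tolerance $\epsilon\in(0,\sqrt{L_1\rho}\,]$. With $\gamma=2^{-8}$ and the convention $1/0=\infty$, its parameters are

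$$N=\max\left\{1,\left\lfloor\min\left\{\Big(\frac{L_1\rho}{\epsilon^2}\Big)^{1/6},\Big(\frac{L_1^2}{L_2\epsilon}\Big)^{1/4}\right\}\right\rfloor\right\},\qquad \Gamma=\frac{\gamma^2N^2\epsilon^2}{L_1},\qquad S=4N\sqrt\Gamma. \tag{2.1}$$

Here $N$ is the number of steps and $\Gamma$ is the decrease sought. Since $N^3\epsilon\le\sqrt{L_1\rho}$,

$$S=4\gamma N^2\epsilon/\sqrt{L_1}\le4\gamma\sqrt\rho/N. \tag{2.2}$$

Define

$$M=\frac{J(x)^TJ(x)}{\rho}+L_1I,\qquad \varphi(s)=\frac{\|r(x+s)\|^2}{2\rho},\qquad \psi(s)=\varphi(s)+\frac{\|s\|_M^2}{2N^2},$$

where $\|s\|_M^2=s^TMs$. The dual norm is written $\|\cdot\|_*$. We call $(v,u)$ a *nonconvex pair* if

$$\psi(u)<\psi(v)+\nabla\psi(v)^T(u-v).$$

The momentum coefficients are

$$\beta_j=\frac{\theta_{N-j}-1}{\theta_{N-j+1}}\in(0,1),\qquad\text{where }\ \theta_1=2,\quad \theta_{i+1}=1+\sqrt{1+\theta_i(\theta_i-1)}. \tag{2.3}$$

> **Algorithm 2.1: The accelerated Gauss–Newton sweep.**
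>
> 1. Set $s_{-1}=s_0=0$. For $j=0,\dots,N-1$, do:
>    - Set $v_j=s_j+\beta_j(s_j-s_{j-1})$. If $(v_j,s_j)$ is a nonconvex pair, go to Step 4.
>    - Set $s_{j+1}=v_j-\frac18M^{-1}\nabla\psi(v_j)$.
>    - If $\varphi(s_{j+1})\le\varphi(0)-\Gamma$, return $x+s_{j+1}$. [successful]
> 2. If $(v_j,s_N)$ is a nonconvex pair for some $j\le N-2$, go to Step 4.
> 3. Set $z_0=v_{N-1}$, $\chi(s)=\varphi(s)+\frac32L_1\|s-z_0\|^2$ and $p=\lceil5\log(\|M\|/L_1)\rceil$. Compute $z_{i+1}=z_i-\frac16M^{-1}\nabla\chi(z_i)$ for $0\le i<p$, and return $x+z_p$. [critical]
> 4. Let $(v,u)$ be the nonconvex pair found, and set $d=(u-v)/\|u-v\|_M$. Return whichever of $x+u+Sd$ and $x+v-Sd$ has the smaller residual norm. [successful]

One factorization of $M$ serves the whole sweep. Outside Step 3, the sweep uses at most $2N+2\le4N$ evaluations.

## 2.2 Properties of the sweep

Throughout this subsection AR.1 and AR.2 hold, and $\mathcal B=\{s:\|s\|_M\le\frac14\sqrt\rho\}$. The first lemma shows that $M$ absorbs the size of the Jacobian.

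**Lemma 2.1.** For $s\in\mathcal B$,

$$\tfrac23\rho\le\|r(x+s)\|\le\tfrac43\rho\qquad\text{and}\qquad \tfrac23M-3L_1I\preceq\nabla^2\varphi(s)\preceq3M. \tag{2.4}$$

In particular, $-4M\preceq\nabla^2\psi\preceq4M$ and $\frac23M\preceq\nabla^2\chi\preceq6M$ on $\mathcal B$.

**Proof.** Write $J=J(x)$ and $J_s=J(x+s)$. On $\mathcal B$ we have $\|Js\|\le\rho/4$ and $L_1\|s\|^2\le\rho/16$. Hence $\|r(x+s)-r(x)\|\le\rho/4+\rho/32\le\rho/3$, which is the first claim.

It follows that $\nabla^2\varphi(s)$ differs from $J_s^TJ_s/\rho$ by a matrix of norm at most $\frac43L_1$. Moreover $\|J_s-J\|\le\frac14\sqrt{L_1\rho}$, so the Cauchy–Schwarz inequality gives

$$J_s^TJ_s/\rho\preceq\tfrac{17}{16}M\qquad\text{and}\qquad J^TJ/\rho\preceq\tfrac{17}{16}\big(J_s^TJ_s/\rho+L_1I\big).$$

Therefore $\frac{16}{17}J^TJ/\rho-\frac73L_1I\preceq\nabla^2\varphi(s)\preceq(\frac{17}{16}+\frac43)M$, which implies the second claim. The bounds for $\psi$ and $\chi$ use $L_1I\preceq M$. □

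Put $d_j=s_j-s_{j-1}$ and $G_j=\|s_{j+1}-v_j\|_M$. Suppose that $v_j,s_{j+1}\in\mathcal B$ and that $(v_j,u)$ is not a nonconvex pair. Then Lemma 2.1 and the identity $\nabla\psi(v_j)=8M(v_j-s_{j+1})$ give

$$\begin{aligned}\psi(s_{j+1})-\psi(u)&\le\nabla\psi(v_j)^T(s_{j+1}-u)+2G_j^2\\&=4\|v_j-u\|_M^2-4\|s_{j+1}-u\|_M^2-2G_j^2.\end{aligned} \tag{2.5}$$

We use this first to confine the iterates.

**Lemma 2.2.** All points computed in Step 1 lie in $\mathcal B$. Every $v_j$, and every $s_j$ that is not returned, has $M$-norm at most $S/2$. Furthermore, $\varphi(v_j)\le\varphi(0)+3\Gamma$.

**Proof.** We have $v_0=s_0=0$. Since $|\nabla\varphi(0)^Ts|\le\|J(x)s\|\le\sqrt\rho\,\|s\|_M$, we also have $\|s_1\|_M\le\sqrt\rho/8$.

Let $j\ge1$. Suppose that $v_0,\dots,v_{j-1},s_1,\dots,s_j\in\mathcal B$ and that $s_j$ is not returned. Apply (2.5) at each index $i<j$ with $u=s_i$, and sum. As $\beta_i\le1$, we obtain

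$$\psi(s_j)+4\|d_j\|_M^2+2G_{j-1}^2\le\varphi(0).$$

Because $\varphi(s_j)>\varphi(0)-\Gamma$, it follows that

$$\frac{\|s_j\|_M^2}{2N^2}+4\|d_j\|_M^2+2G_{j-1}^2<\Gamma.$$

Thus $s_j$, and $v_j$ if $j<N$, have $M$-norm at most $(\sqrt2N+\frac12)\sqrt\Gamma\le S/2$.

Now let $j<N$. Lemma 2.1 gives $\|\nabla\psi(s_j)\|_*\le12G_{j-1}$, and so

$$\varphi(v_j)\le\psi(v_j)\le\psi(s_j)+12G_{j-1}\|d_j\|_M+2\|d_j\|_M^2\le\varphi(0)+3\Gamma.$$

Finally, $\|\nabla\psi(v_j)\|_*\le12G_{j-1}+4\|d_j\|_M\le11\sqrt\Gamma$. Hence $\|s_{j+1}\|_M\le S$, and $s_{j+1}\in\mathcal B$ by (2.2). □

The next lemma determines the admissible length of a sweep. The cubic term of $\varphi$ along a line may be large, but the two trial points of Step 4 are placed so that its size does not matter.

**Lemma 2.3.** If Step 4 is executed, it returns $x+s$ with $s\in\mathcal B$ and $\varphi(s)\le\varphi(0)-\Gamma$.

**Proof.** Step 4 cannot be reached when $N=1$, so $N^4\le L_1^2/(L_2\epsilon)$. By Lemma 2.2, $a=\|u-v\|_M$ lies in $(0,S]$, and both trial steps lie in $\mathcal B$.

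Since $L_1\|d\|^2\le1$, Taylor's formula gives $r(x+v+\tau d)=w_0+\tau w_1+\tau^2w_2(\tau)$, with

$$\|w_2(\tau)\|\le\tfrac12,\qquad \|w_2(\tau)-w_2(0)\|\le\tfrac16L_2L_1^{-3/2}|\tau|.$$

Squaring yields

$$\varphi(v+\tau d)=\varphi(v)+\tau\nabla\varphi(v)^Td+\tau^2\big(A(\tau)+e(\tau)\big), \tag{2.6}$$

where

$$A(\tau)=\frac{\|w_1\|^2+2(w_0+\tau w_1)^Tw_2(0)}{2\rho},\qquad e(\tau)=\frac{(w_0+\tau w_1)^T(w_2(\tau)-w_2(0))}{\rho}+\frac{\tau^2\|w_2(\tau)\|^2}{2\rho}.$$

Note that $A$ is affine. The proof of Lemma 2.1 shows that $\|w_0\|\le\frac43\rho$ and $\|w_1\|^2\le\frac{17}{16}\rho$. Hence $\|w_0+\tau w_1\|\le2\rho$ for $|\tau|\le2S$. For such $\tau$, (2.2) gives

$$|e(\tau)|\le\frac{2L_2S}{3L_1^{3/2}}+\frac{S^2}{2\rho}\le\frac{\frac83\gamma+8\gamma^2}{N^2}\le\frac1{8N^2}.$$

That $(v,u)$ is a nonconvex pair means $A(a)+e(a)<-1/(2N^2)$. Thus $A(a)<-3/(8N^2)$.

Average (2.6) at $\tau=S+a$ and $\tau=-S$, with weights $S/(2S+a)$ and $(S+a)/(2S+a)$. The linear terms cancel. Since $A$ is affine,

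$$(S+a)A(S+a)+SA(-S)=(2S+a)A(a).$$

The average is therefore at most

$$\varphi(v)+S(S+a)\Big(A(a)+\frac1{8N^2}\Big)\le\varphi(0)+3\Gamma-\frac{S^2}{4N^2}=\varphi(0)-\Gamma.$$

The smaller of the two trial values satisfies the same bound. □

If the sweep finds neither a decrease nor a nonconvex pair, the gradient must be small.

**Lemma 2.4.** If Step 3 is reached, then $\|\nabla\varphi(v_{N-1})\|_*\le30\gamma\epsilon/\sqrt{L_1}$.

**Proof.** Define $A_N=1$ and, for $j<N$, let $a_j=A_{j+1}/\theta_{N-j}$ and $A_j=A_{j+1}-a_j$. By (2.3), $\theta_{i+1}(\theta_{i+1}-2)=\theta_i(\theta_i-1)$. It follows that, for $1\le j<N$,

$$a_j\beta_j=a_{j-1},\qquad A_{j+1}\beta_j^2=A_{j-1}-a_{j-1}. \tag{2.7}$$

Inequality (2.5) holds for every $j<N$ with $u=s_j$ and with $u=s_N$. The only untested case is $j=N-1$, $u=s_N$, where it reads $0\le2G_{N-1}^2$.

Let $\psi_j=\psi(s_j)-\psi(s_N)$, $W_0=0$, and

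$$W_j=(A_{j-1}-a_{j-1})\|d_j\|_M^2+2a_{j-1}d_j^TM(s_j-s_N)\qquad(j\ge1).$$

Add the two instances of (2.5), with weights $A_j$ and $a_j$ respectively. Using (2.7), we obtain

$$A_{j+1}\psi_{j+1}-A_j\psi_j\le4(W_j-W_{j+1})-2A_{j+1}G_j^2.$$

We have $\psi_N=0$ and $\psi_0<\Gamma$. Also $W_N=0$, because $\theta_1=2$. Summation gives $2G_{N-1}^2\le A_0\Gamma$.

It remains to bound $A_0=P_N$, where $P_i=\prod_{l\le i}(1-1/\theta_l)$. Let $q_i=\theta_i(\theta_i-1)$. Then $P_1q_1=1$ and

$$P_{i+1}q_{i+1}=P_i(\theta_{i+1}-1)^2=P_iq_i(1+1/q_i).$$

Since $\theta_{i+1}\ge\theta_i+\frac12$, we have $q_i\ge(i+1)(i+3)/4$ and $\sum_i1/q_i\le5/3$. Hence $A_0\le e^{5/3}/q_N\le24/N^2$. Together with Lemma 2.2, this gives

$$\|\nabla\varphi(v_{N-1})\|_*\le8G_{N-1}+\frac{S}{2N^2}\le(8\sqrt{12}+2)\frac{\sqrt\Gamma}{N}\le\frac{30\gamma\epsilon}{\sqrt{L_1}}.\qquad\square$$

We can now summarize the effect of a sweep.

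**Theorem 2.5.** Algorithm 2.1 returns a point $x_+$ with $\|x_+-x\|\le\frac14\sqrt{\rho/L_1}$ and $\frac23\rho\le\|r(x_+)\|\le\frac43\rho$.

- A successful sweep uses at most $4N$ evaluations and gives $\|r(x_+)\|\le\rho-\Gamma$.
- A critical sweep uses at most $4N+p$ evaluations and gives $\|g_r(x_+)\|\le\epsilon$.

**Proof.** In the successful case, Lemmas 2.2 and 2.3 give $x_+-x\in\mathcal B$ and $\|r(x_+)\|^2\le\rho^2-2\rho\Gamma\le(\rho-\Gamma)^2$.

In the critical case, put $\zeta=30\gamma\epsilon/\sqrt{L_1}$, so that $\|\nabla\chi(z_0)\|_*\le\zeta$. By Lemma 2.1, each step of Step 3 that stays in $\mathcal B$ multiplies $\|\nabla\chi\|_*$ by at most $8/9$. Induction then gives

$$\|z_i-z_0\|_M\le\tfrac32\zeta,\qquad \|z_i\|_M\le\tfrac12S+\tfrac32\zeta\le47\gamma\sqrt\rho,$$

so all the $z_i$ do stay in $\mathcal B$. The choice of $p$ ensures $(8/9)^p\|M\|^{1/2}\le\sqrt{L_1}$. Thus

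$$\|\nabla\varphi(z_p)\|\le\|\nabla\chi(z_p)\|+3L_1\|z_p-z_0\|\le\tfrac{11}2\sqrt{L_1}\,\zeta=165\gamma\epsilon.$$

By (2.4), $\|g_r(x_+)\|\le\frac32\cdot165\gamma\epsilon<\epsilon$.

In both cases $x_+-x\in\mathcal B$, which gives the first two bounds. □

# 3 Evaluation complexity of potentially rank-deficient least-squares problems

## 3.1 An upper bound

> **Algorithm 3.1: The Accelerated Gauss–Newton (AGN) algorithm for (1.1).**
>
> A point $x_0$ and tolerances $\epsilon_p,\epsilon_d>0$ are given. For $k=0,1,\dots$, do:
>
> 1. If $\rho_k=\|r(x_k)\|\le\epsilon_p$, terminate.
> 2. Obtain $x_{k+1}$ by a sweep from $x_k$ with $\epsilon=\min\{\epsilon_d,\sqrt{L_1\rho_k}\}$. If the sweep is critical, terminate at $x_{k+1}$.

**Theorem 3.1.** Let AR.1 and AR.2 hold. Then AGN terminates at a point satisfying (1.2) after at most $\kappa(E+\log\Lambda)$ evaluations. Here $\kappa$ is an absolute constant, $E$ is given by (1.3), and

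$$\Lambda=2+\frac{\rho_0+\|J(x_0)\|^2/L_1}{\epsilon_p}.$$

**Proof.** Theorem 2.5 shows that (1.2) holds at termination. Let $h_k=L_1\rho_k/\epsilon_d^2$ and $\omega=\min\{1,(L_2\epsilon_d/L_1^2)^{1/4}\}$, so that $E=h^{5/6}+\omega h$.

A successful sweep with $h_k\ge1$ satisfies $h_k-h_{k+1}\ge\gamma^2N^2$ and $1/N\le2(h_k^{-1/6}+\omega)$. Its cost is therefore at most

$$4N\le8\gamma^{-2}(h_k-h_{k+1})(h_k^{-1/6}+\omega)\le8\gamma^{-2}\int_{h_{k+1}}^{h_k}(\tau^{-1/6}+\omega)\,d\tau.$$

These costs sum to at most $10\gamma^{-2}E$.

A successful sweep with $h_k<1$ has $N=1$ and $\rho_{k+1}\le(1-\gamma^2)\rho_k$. There are at most $1+\gamma^{-2}\log\Lambda$ of these.

Finally, suppose that sweep $k$ is critical. It has $N\le\max\{1,h^{1/6}\}$. The bound on step lengths gives $\|J(x_k)\|\le\|J(x_0)\|+\frac k4\sqrt{L_1\rho_0}$, and hence $\|M\|/L_1\le(1+k)^2\Lambda$. Thus $p\le1+10k+5\log\Lambda$, and $k$ is at most the number of evaluations already counted. □

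For fixed data with $L_2>0$, the bound is $\mathcal O(\epsilon_d^{-7/4}+\log(1/\epsilon_p))$. The term $h^{5/6}$ dominates when $\rho_0$ is small compared with $\epsilon_d^{1/2}$, as it will be in Section 4.

## 3.2 Can the bound be improved?

A *deterministic first-derivative method* chooses each point as an arbitrary function of the dimensions, the problem constants, the tolerances, and the values and Jacobians seen so far. Its output counts as an evaluated point. Without loss of generality, $x_0=0$.

Both of our lower bounds use a row of *beads* $u_1,\dots,u_b$ joined by elastic strings. Fix

$$\eta=\tfrac1{128},\qquad\delta=\tfrac{\eta}{100},\qquad\sigma=10^{-6}.$$

Let $\nu$ be an integer exceeding a sufficiently large absolute constant. Let $K=\nu^2$, and let $b$ be the largest even integer not exceeding $\sigma K^2$.

For $1\le j<b$, string $j$ has coordinates $z_{j,1},\dots,z_{j,\nu-1}$. Put $\zeta_{j,0}=u_j$, $\zeta_{j,\nu}=u_{j+1}$, and $\zeta_{j,l}=\sqrt\nu\,z_{j,l}$ for $0<l<\nu$. Define

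$$q(u,z)=\tfrac12u_1^2+\frac\nu2\sum_{j=1}^{b-1}\sum_{l=1}^{\nu}(\zeta_{j,l}-\zeta_{j,l-1})^2.$$

This quadratic couples only neighbours in the *chain order* $u_1,z_{1,1},\dots,z_{1,\nu-1},u_2,\dots,u_b$. It satisfies

$$0\preceq\nabla^2q\preceq4KI,\qquad \|(u,z)\|^2\le3\|u\|^2+4q(u,z). \tag{3.1}$$

The first bound follows from $(\zeta-\zeta')^2\le2\zeta^2+2\zeta'^2$. For the second, let $q_j$ be the contribution of string $j$. Then $(\zeta_{j,l}-u_j)^2\le2q_j$ by Cauchy–Schwarz, so $\sum_lz_{j,l}^2\le2u_j^2+4q_j$.

Under the forces below, an approximate equilibrium must displace every bead. We write $[\cdot]$ for an indicator.

**Lemma 3.2.** Let $\omega\ge\frac12$ and $|\al_j|\le\eta$ for all $j$, where we write $\al_j=\alpha_j$. Suppose that the vector formed by $\nabla_zq$ and the numbers

$$\frac{\partial q}{\partial u_j}+\omega u_j^2(2u_j-3)+\alpha_ju_j-[j=1],\qquad 1\le j\le b,$$

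has norm at most $\eta/4$. Then $u_j\ge1$ for all $j$.

**Proof.** The tensions $T_{j,l}=\nu(\zeta_{j,l}-\zeta_{j,l-1})$ in string $j$ have mean $u_{j+1}-u_j$. Also $\partial q/\partial z_{j,l}=\sqrt\nu\,(T_{j,l}-T_{j,l+1})$. By Cauchy–Schwarz, each tension is within $\eta/4$ of its mean.

Set $u_0=1$, $u_{b+1}=u_b$ and $D_j=u_{j-1}-u_j$. Then $\partial q/\partial u_j-[j=1]$ is within $\eta/2$ of $D_{j+1}-D_j$. Whenever $u_j<1$, we therefore have

$$D_{j+1}-D_j\ge\tfrac12u_j^2-\eta|u_j|-\eta\ge\tfrac14u_j^2-\tfrac1{64}. \tag{3.2}$$

Suppose that $j$ is the first index with $u_j<1$. Then

$$D_{j+1}\ge(1-\tfrac12u_j)^2-\tfrac1{64}>\tfrac14-\tfrac1{64}.$$

We claim that $D_i>\frac18$ for $j<i\le b+1$. If this holds up to some $i\le b$, then $u_{j+1},\dots,u_i$ are all below $1$, and at most four of them lie in $(-\frac14,\frac14)$. The right-hand side of (3.2) is nonnegative for the others. Hence $D_{i+1}\ge\frac14-\frac5{64}>\frac18$.

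The claim contradicts $D_{b+1}=0$. □

We now hide the coordinates. The actual variables are $(U,Z)\in\mathbb R^D\times\mathbb R^D$. The beads are $u_j=p_j^TU$, for orthonormal vectors $p_j$. All other coordinates are inner products of $Z$ with a second orthonormal family. Define

$$C(U)=\sum_ju_j^2\,p_j-U. \tag{3.3}$$

Its component along $p_j$ is $u_j^2-u_j$, and it equals $-U$ in the remaining directions. The linear part of $C$ does not depend on the $p_j$, so its Jacobian says nothing about a bead whose value is zero. This allows the resisting-oracle argument of [2] to be used with a Jacobian oracle.

**Lemma 3.3.** Let $\phi$ be a smooth function of $n_0$ coordinates of this kind, each assigned a level in $\{1,\dots,T\}$. Suppose that:

(L) the partial derivative of $\phi$ in a coordinate of level $l\ge2$ vanishes wherever all coordinates of level at least $l-1$ vanish.

Let $D\ge n_0+T$. For any deterministic method that evaluates $\phi$, $C$ and their first derivatives, the orthonormal vectors can be chosen so that all coordinates of level $T$ vanish at its first $T$ points.

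**Proof.** When the $l$-th point is proposed, choose the vectors of level $l$ orthogonal to the earlier vectors of their family and to the corresponding blocks of the first $l$ points. Later vectors will also be orthogonal to these blocks.

At the $l$-th point, all coordinates of level at least $l$ then vanish. By (L) and (3.3), the values and first derivatives there depend only on the vectors already chosen. The responses given are thus those of the completed problem. □

For the second term of (1.3), we quote the case $p=2$ of the main theorem of [15].

> There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $\epsilon\le\kappa_1\min\{(L_1\Delta)^{1/2},L_2^{1/3}\Delta^{2/3}\}$. Consider functions $f$ with $L_1$-Lipschitz gradient, $L_2$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. In the worst case, every deterministic first-derivative method needs at least
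> $$\kappa_2\,\Delta\min\{L_1\epsilon^{-2},\ L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\} \tag{3.4}$$
> evaluations to reach $\|\nabla f\|\le\epsilon$.

**Theorem 3.4.** There is an absolute constant $\kappa>0$ with the following property. Let $h\ge1/\kappa$ and $\epsilon_p\le\rho_0/2$. For every deterministic first-derivative method, there is a problem satisfying AR.1, AR.2 and $\|r(x_0)\|=\rho_0$ on which the method needs at least $\kappa E$ evaluations to satisfy (1.2). The lower bound $\kappa h^{5/6}$ holds with $r$ quadratic.

**Proof.** Let

$$\phi=q(u,z)-\tfrac12\|u\|^2-u_1,\qquad r=\big(C,\ K+\phi/K\big).$$

This residual is quadratic, with $\|r(0)\|=K$, and it satisfies AR.1 with constant $5$. Put $\lambda=1+\phi/K^2$ and $\varrho=\|r\|/K$. Then

$$J^Tr=C'^TC+\lambda\nabla\phi,\qquad \varrho^2=\|C\|^2/K^2+\lambda^2.$$

Since $u_j^2-(u_j^2-u_j)^2\le2$, we have $\|U\|^2\le\|C\|^2+2b$. Also $2\phi\ge-\|u\|^2-1$. It follows that

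$$\varrho^2=1+(\lambda-1)^2+\frac{\|C\|^2+2\phi}{K^2}\ge1+(\lambda-1)^2-3\sigma. \tag{3.5}$$

In particular, $\|r\|>K/2$ everywhere.

We claim that $\|g_r\|\le\delta/K$, which means $\|J^Tr\|\le\delta\varrho$, implies $u_b\ge1$. We first show that $\varrho^2\le1+2\sigma$ at such a point, and may assume $\varrho\ge1$ for this purpose.

Let $\hat x$ be the point with the unused components of $Z$ removed. By (3.1),

$$\|\hat x\|^2\le3\|U\|^2+4q\le7\|U\|^2+4\phi+2\le16K^2\varrho^2.$$

Direct calculation gives

$$\begin{aligned}\hat x^TJ^Tr&=\|C\|^2+\sum_ju_j^3(u_j-1)+2K^2\lambda(\lambda-1)+\lambda u_1\\&\ge K^2(\varrho^2-1)-b-\varrho\|\hat x\|.\end{aligned}$$

The left-hand side is at most $\delta\varrho\|\hat x\|$. Thus $\varrho^2-1\le\sigma+8\varrho^2/K$, and $\varrho^2\le1+2\sigma$ because $K$ is large.

Now (3.5) gives $(\lambda-1)^2\le5\sigma$, so $\omega=1/\lambda$ satisfies $|\omega-1|\le\eta$. Moreover $\|\nabla\phi+\omega C'^TC\|\le4\delta$, and

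$$p_j^TC'^TC=u_j^2(2u_j-3)+u_j.$$

Lemma 3.2 with $\alpha_j=\omega-1$ proves the claim.

Number the levels in chain order. Then (L) holds, and Lemma 3.3 keeps $u_b=0$ for $(b-1)\nu+1=\Omega(K^{5/2})$ evaluations.

Replace $r(x)$ by $(\rho_0/K)\,r(x/\ell)$, where $\ell^2=5\rho_0/(KL_1)$. The new residual satisfies AR.1 and AR.2, and its norm exceeds $\rho_0/2$ everywhere. Where $u_b=0$, its scaled gradient has norm greater than $\delta(L_1\rho_0/5)^{1/2}K^{-3/2}$. This is at least $\epsilon_d$ if $K^3\le\delta^2h/5$. Taking the largest such square $K$ gives the bound $\Omega(h^{5/6})$.

For the other term of $E$, apply (3.4) with $\Delta=\rho_0/4$ and take the single residual $r=f-f(0)+\rho_0$. Then $r\ge\frac34\rho_0$ and $g_r=\nabla f$. The first restriction on $\epsilon$ holds because $h$ is large. If the second fails, then $L_2=\mathcal O(\epsilon_d^3/\rho_0^2)$. The second term of $E$ is then $\mathcal O(h^{1/2})$, which is already covered. □

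# 4 The ShS-AGN algorithm for equality-constrained problems

We turn to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0, \tag{4.1}$$

where $c:\mathbb R^n\to\mathbb R^m$. From now on $J$ is the Jacobian of $c$, and $g=\nabla f$.

**AC.1** The map $F=(c,f)$ satisfies AR.1 and AR.2.

**AC.2** $f(x)\ge f_{\rm low}$ whenever $\|c(x)\|\le\epsilon_p$.

As in [4], a target $t$ defines the residual $r(x,t)=(c(x),f(x)-t)$. Its scaled gradient in $x$ is

$$g_r(x,t)=\frac{J(x)^Tc(x)+(f(x)-t)g(x)}{\|r(x,t)\|}. \tag{4.2}$$

The target-following method of [4] stops when this quantity is small. Excluding the degenerate case $r(x,t)=0$, this gives the *target test*

$$0<\|r(x,t)\|\le\epsilon_p\quad\text{and}\quad\|g_r(x,t)\|\le\epsilon_d\qquad\text{for some }t. \tag{4.3}$$

If $f(x)\ne t$, then (4.3) implies the *relative KKT test*

$$\|c(x)\|\le\epsilon_p\quad\text{and}\quad\|g(x)+J(x)^Ty\|\le\epsilon_d\|(y,1)\|\qquad\text{for some }y, \tag{4.4}$$

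with the particular multiplier $y=c(x)/(f(x)-t)$. If $f(x)=t$, it implies approximate criticality of the infeasibility:

$$c(x)\ne0\quad\text{and}\quad\|J(x)^Tc(x)\|\le\epsilon_d\|c(x)\|. \tag{4.5}$$

We keep the two-phase structure of [4] and replace each cubic regularization step by a sweep.

> **Algorithm 4.1: The Short-Step AGN (ShS-AGN) algorithm for (4.1).**
>
> A point $x_0$ and positive tolerances with $\epsilon_d^2\le\frac34L_1\epsilon_p$ are given. Set $\rho=\frac34\epsilon_p$.
>
> **Phase 1.** Apply AGN to the residual $c$, with tolerances $\rho$ and $\epsilon_d$. If it ends with a critical sweep, terminate. Otherwise call its last point $x_1$.
>
> **Phase 2.** For $k=1,2,\dots$, do:
>
> 1. Set $t_k=f(x_k)-\sqrt{\rho^2-\|c(x_k)\|^2}$.
> 2. Obtain $x_{k+1}$ by a sweep on $r(\cdot,t_k)$ from $x_k$, with $\epsilon=\epsilon_d$. If the sweep is critical, terminate at $x_{k+1}$.

Every sweep of Phase 2 starts with residual norm $\rho$, so all of them have the same $N$ and $\Gamma$.

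**Lemma 4.1.** Let AC.1 hold. If sweep $k$ of Phase 2 is successful, then $t_{k+1}$ is well defined and $t_k-t_{k+1}\ge\Gamma$.

**Proof.** By Theorem 2.5, $\|r(x_{k+1},t_k)\|\le\rho-\Gamma$. Hence $\|c(x_{k+1})\|<\rho$ and $f(x_{k+1})-t_{k+1}>|f(x_{k+1})-t_k|$, so that $t_{k+1}<t_k$. The triangle inequality then gives

$$t_k-t_{k+1}\ge\|r(x_{k+1},t_{k+1})\|-\|r(x_{k+1},t_k)\|\ge\Gamma.\qquad\square$$

# 5 Complexity of the equality-constrained problem

## 5.1 Complexity of the ShS-AGN algorithm

Let $\Delta=\|c(x_0)\|+f(x_1)-f_{\rm low}+\epsilon_p$, omitting $f(x_1)-f_{\rm low}$ if Phase 2 is not entered. This quantity stays bounded as the tolerances decrease if $x_0$ is feasible, or if $f$ is bounded above when $\|c\|$ is small, as assumed in [4].

**Theorem 5.1.** Let AC.1 and AC.2 hold, and let $\epsilon_d^2\le\frac34L_1\epsilon_p$. Then ShS-AGN returns either a point satisfying (4.3), or a point satisfying (4.5) with $\|c(x)\|\ge\epsilon_p/2$. It uses at most

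$$\kappa\Big[\Delta\Big(L_1^{5/6}\epsilon_d^{-5/3}\epsilon_p^{-1/6}+L_1^{1/2}L_2^{1/4}\epsilon_d^{-7/4}\Big)+\log\Lambda\Big] \tag{5.1}$$

evaluations of $F$ and $F'$. Here $\kappa$ is an absolute constant and $\Lambda=2+(\|c(x_0)\|+\|F'(x_0)\|^2/L_1)/\epsilon_p$.

**Proof.** The properties of the returned point follow from Theorem 2.5, because $\frac23\rho=\epsilon_p/2$ and $\frac43\rho=\epsilon_p$.

Phase 1 performs a sweep only if $\|c(x_0)\|>\rho$. In that case $\|c(x_0)\|^{5/6}\le\Delta\rho^{-1/6}$, so Theorem 3.1 bounds its cost by (5.1).

In Phase 2, we have $t_1\le f(x_1)$ and $t_k\ge f_{\rm low}-\rho$. By Lemma 4.1 there are at most $\Delta/\Gamma+1\le2\Delta/\Gamma$ sweeps. Apart from the final Step 3, their total cost is at most

$$\frac{8N\Delta}{\Gamma}=\frac{8\Delta L_1}{\gamma^2N\epsilon_d^2}\le\frac{16\Delta L_1}{\gamma^2\epsilon_d^2}\left[\Big(\frac{\epsilon_d^2}{L_1\rho}\Big)^{1/6}+\Big(\frac{L_2\epsilon_d}{L_1^2}\Big)^{1/4}\right].$$

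Suppose that $k$ sweeps, over both phases, precede the last one. Each moves the iterate by at most $\frac14(\max\{\|c(x_0)\|,\rho\}/L_1)^{1/2}$. As in Theorem 3.1, the final Step 3 therefore costs $\mathcal O(k+\log\Lambda)$ evaluations. □

At equal tolerances, (5.1) is $\mathcal O(\epsilon^{-11/6})$. For the choice $\epsilon_d=\epsilon_p^{2/3}$ emphasized in [4], it is $\mathcal O(\epsilon_p^{-23/18})$. The corresponding bounds in [4] are $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon_p^{-3/2})$, and both use second-order information.

## 5.2 Can the exponent 11/6 be improved?

Theorem 3.4 shows that one least-squares problem with residual of order $\epsilon$ can cost $\epsilon^{-5/6}$ evaluations. We now force a method to solve $\Omega(1/\epsilon)$ such problems in succession.

Keep the constants of Section 3.2. Take $I$ copies $(u^i,z^i)$ of the row of beads, and scalar *switches* $a_1,\dots,a_I$. All these coordinates are hidden in $(U,Z)$ as before, and the sum in (3.3) now runs over all $Ib$ beads. Put $\tau_i=a_i/\sqrt b$, with $\tau_0=1$ and $\tau_{I+1}=0$.

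Fix smooth scalar functions with the following properties.

- $\Psi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
- $\Xi(\tau)=\tau$ for $|\tau|\le\frac12$, and $\Xi(\tau)=0$ for $|\tau|\ge1$.
- $\Theta(s)=s$ on $[0,100]$, $\Theta$ is constant on $[101,\infty)$, and $0\le\Theta'\le1$.

Let $Pu$ denote the last $b/2$ entries of $u\in\mathbb R^b$, and let $\mathbf e_1$ be the first coordinate vector. Define

$$\mathcal G=\sum_{i=1}^I\left\{V(\tau_i)-\Xi(\tau_i)\Big[\Psi(\tau_{i+1})+\Theta\Big(\frac{\|Pu^i\|^2}{b}\Big)\Big]-\big[\Psi(\tau_{i-1})-\Psi(\tau_i)\big]\,\Theta\Big(\frac{\|u^i+\frac12\mathbf e_1\|^2}{b}\Big)\right\}.$$

The terms other than $V$ have $\tau_i$-derivative bounded by an absolute constant $B_0$. Choose $V$ smooth and nonincreasing, affine on $(-\infty,-1]$ and constant on $[2,\infty)$, with

$$V'(0)=0,\qquad V'(\tau)\le-B_0-1\quad\text{whenever }\tau\le1\text{ and }|\tau|\ge\eta/8.$$

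Finally, let $H_0$ be a smooth, even, convex function with $H_0''\le1$, equal to $s^2/2$ on $[-1,1]$ and affine on $[2,\infty)$. For $w\in\mathbb R^D$, put $H(w)=K^2H_0(\|w\|/K)$. Then

$$\nabla H(w)=\vartheta w\ \text{ with }0<\vartheta\le1,\qquad \|\nabla H(w)\|\le2K,\qquad \vartheta=1\ \text{ if }\|\nabla H(w)\|<K. \tag{5.2}$$

The hard problem has variables $(U,Z,w)$, and is given by

$$f=\phi+H(w),\qquad c=C(U)-w,\qquad \phi=\sum_{i=1}^I\Big[q(u^i,z^i)+\tfrac12\|u^i\|^2\Big]+b\,\mathcal G. \tag{5.3}$$

The origin is feasible, and $\|J^Ty\|\ge\|y\|$ for every $y$, at every point.

The mechanism is as follows. Row $i$ is destabilized when switch $i-1$ is on and switch $i$ is off. Switch $i$ then feels a force only once the disturbance has reached the second half of that row.

**Lemma 5.2.** Suppose that a point of (5.3), a vector $y$ and a scalar $\mu$ satisfy

$$\|g+J^Ty\|\le\delta\|(y/K,1)\|,\qquad|\mu|\le\delta,\qquad\|c-\mu y\|\le\delta. \tag{5.4}$$

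Then $a_I\ne0$.

**Proof.** Suppose that $a_I=0$.

*The multiplier.* The $w$-component of $g+J^Ty$ is $\nabla H-y$. Hence $\|y\|\le3K$ and $\|g+J^Ty\|\le4\delta$. Substituting $w=C-c$ in (5.2) gives

$$y=\omega C+\xi,\qquad \omega=\frac{\vartheta}{1+\vartheta\mu}\in(0,\tfrac32],\qquad\|\xi\|\le6\delta. \tag{5.5}$$

In the $U$-directions orthogonal to all the bead vectors, $g+J^Ty$ equals $-y$. That part of $y$ therefore has norm at most $4\delta$.

*The switches.* The constraints do not involve $a_i$, so $|\partial\mathcal G/\partial\tau_i|\le4\delta$. By the choice of $V$, each switch is either *off*, meaning $|\tau_i|<\eta/8$, or *on*, meaning $\tau_i>1$. If switch $i$ is off, then

$$\Psi(\tau_{i+1})+\Theta\big(\|Pu^i\|^2/b\big)=V'(\tau_i)-\frac{\partial\mathcal G}{\partial\tau_i}\le4\delta. \tag{5.6}$$

So every switch that follows an off switch is off.

Let $i_0$ be the first off switch, which exists because $a_I=0$. For every $i$, we then have $\Psi(\tau_{i-1})-\Psi(\tau_i)=[i=i_0]$ and $|\Xi(\tau_i)|\le\eta/8$.

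*The rows.* Let $\pi_i=[i=i_0]\,\Theta'(\|u^i+\frac12\mathbf e_1\|^2/b)\in[0,1]$. Let $\xi_j^i$ be the component of $\xi$ along the vector of bead $u_j^i$, and put

$$\alpha_j^i=2\xi_j^i-2\,\Xi(\tau_i)\,\Theta'\big(\|Pu^i\|^2/b\big)\,[j>b/2].$$

Then $|\alpha_j^i|\le\eta/2$. Let $e^i$ be the vector formed by $\nabla_zq(u^i,z^i)$ and the numbers

$$\frac{\partial q}{\partial u_j}(u^i,z^i)+(1+\alpha_j^i)u_j^i+\omega(2u_j^i-1)C_j^i-\pi_i\big(2u_j^i+[j=1]\big), \tag{5.7}$$

where $C_j^i=(u_j^i)^2-u_j^i$. By (5.5), the number (5.7) is the corresponding component of $g+J^Ty$ plus $\xi_j^i$. Hence $\sum_i\|e^i\|^2\le(10\delta)^2$.

For scalar $u$,

$$u(2u-1)(u^2-u)\ge(u^2-u)^2-\tfrac14u^2.$$

Taking the inner product of $e^i$ with $(u^i,z^i)$ therefore gives

$$(u^i,z^i)^Te^i\ge2q(u^i,z^i)+\tfrac12\|u^i\|^2+\omega\|C^i\|^2-\pi_i\big(2\|u^i\|^2+u_1^i\big).$$

By (3.1), the first two terms on the right add up to at least $\frac16\|(u^i,z^i)\|^2$. The left-hand side is at most $\frac16\|(u^i,z^i)\|^2+\frac32\|e^i\|^2$. Write $u=u^{i_0}$ and sum over $i$ to obtain

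$$\omega\sum_i\|C^i\|^2\le1+3\pi_{i_0}\|u\|^2. \tag{5.8}$$

*The cut-offs are inactive.* If $\pi_{i_0}>0$, then $\|u\|\le11\sqrt b$. So the right-hand side of (5.8) is at most $364b$. With (5.5) and the bound on the remaining part of $y$, this gives

$$\|\nabla H\|\le\|y\|+4\delta\le25\sqrt b<K.$$

Thus $\vartheta=1$ and $|\omega-1|\le2\delta$.

Since $(u_j^2-u_j)^2\ge8u_j^2-128$ and $\omega\ge\frac12$, inequality (5.8) now yields $\|u\|^2\le65b$. Both arguments of $\Theta$ for row $i_0$ are therefore below $100$, and $\pi_{i_0}=1$.

*The contradiction.* For $i=i_0$, the expression (5.7) has become

$$\frac{\partial q}{\partial u_j}+\omega u_j^2(2u_j-3)+(\omega-1+\alpha_j^{i_0})u_j-[j=1].$$

Lemma 3.2 gives $u_j\ge1$ for all $j$. Hence $\Theta(\|Pu\|^2/b)\ge\frac12$, contrary to (5.6). □

**Theorem 5.3.** There is an absolute constant $\kappa>0$ such that the following holds for $\epsilon_p,\epsilon_d\in(0,\kappa]$. Consider problems (4.1) that satisfy AC.1 with $L_1=L_2=1$, have $c(x_0)=0$ and $f(x_0)-\inf f\le1$, and have no point satisfying (4.5). In the worst case over these problems, every deterministic first-derivative method needs

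**(i)** at least $\kappa\big(\epsilon_d^{-5/3}\max\{\epsilon_p,\epsilon_d\}^{-1/6}+\epsilon_d^{-7/4}\big)$ evaluations to satisfy the target test (4.3);

**(ii)** at least $\kappa\min\{\epsilon_d^{-3/2}\epsilon_p^{-1/4},\ \epsilon_d^{-11/6}\}$ evaluations to satisfy the relative KKT test (4.4), provided $\epsilon_p\le\epsilon_d$.

**Proof.** *Levels.* Order the rows of (5.3) by $i$. Within row $i$, give successive levels to the $b\nu/2$ coordinates that precede $u^i_{b/2+1}$ in chain order. Put the remaining coordinates of the row, together with $a_i$, in one further level.

Property (L) holds for $\phi$, for three reasons.

- The function $q$ couples only equal or adjacent levels.
- Every other contribution to $\partial\phi/\partial u_j^i$ is a multiple of $u_j^i$, except for one term when $j=1$. For $i\ge2$, that term vanishes when $a_{i-1}=a_i=0$.
- The derivative $\partial\phi/\partial a_i$ vanishes when $\tau_i=\tau_{i+1}=0$ and $Pu^i=0$.

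Lemma 3.3 thus keeps $a_I=0$ for at least $Ib\nu/2=\Omega(IK^{5/2})$ evaluations.

*Smoothness.* The derivatives of $v\mapsto\Theta(\|v\|^2)$ up to order three are bounded independently of the dimension. So are the second and third derivatives of $v\mapsto H_0(\|v\|)$. The summands of $\mathcal G$ with indices in one residue class modulo $3$ involve disjoint variables.

Consequently, $b\,\mathcal G+H$ has second derivative $\mathcal O(1)$ and third derivative $\mathcal O(b^{-1/2}+K^{-1})=\mathcal O(1/K)$. Moreover, each summand of $\mathcal G$ is bounded below, and is bounded at the origin. Let $F_0=(c,f/K)$. With (3.1), we conclude that for an absolute constant $B\ge1$,

$$\|F_0''\|\le B,\qquad\|F_0'''\|\le B/K^2,\qquad f(0)-\inf f\le BIK^2.$$

*Scaling.* Let $K$ be the least perfect square such that $K^3\epsilon_d\ge1$ and

$$K^3\epsilon_d^2\ge\epsilon_p\ \text{ in case (i)},\qquad K^2\epsilon_d^2\ge\epsilon_p\ \text{ in case (ii)}.$$

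Put

$$\ell=\frac{BK\epsilon_d}{\delta},\qquad I=\Big\lfloor\frac1{K\ell^2}\Big\rfloor,\qquad(\bar c,\bar f)(x)=\frac{\ell^2}{B}F_0(x/\ell).$$

For small $\kappa$, the number $K$ is large and $I\ge1$. The scaled problem satisfies AC.1 with $L_1=L_2=1$, and $\bar f(0)-\inf\bar f\le1$. The $m$ singular values of its constraint Jacobian are at least $\ell/B>\epsilon_d$, so (4.5) never holds.

If (4.4) holds for the scaled problem with multiplier $\bar y$, then $y=K\bar y$ satisfies the first inequality of (5.4). We check the other two.

- In case (i), test (4.3) gives $\bar c=(\bar f-t)\bar y$. This means $c=\mu y$, with $|\mu|\le B\epsilon_p/(K\ell^2)\le\delta$.
- In case (ii), take $\mu=0$ and note that $\|c\|\le B\epsilon_p/\ell^2\le\delta$.

In either case, Lemma 5.2 requires $a_I\ne0$. The number of evaluations is therefore

$$\Omega(IK^{5/2})=\Omega(K^{-1/2}\epsilon_d^{-2}).$$

Substituting the value of $K$ gives (ii) and the first term of (i).

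For the second term of (i), take an objective from (3.4) and append one variable, with the constraint $x_{n+1}=0$. Then (4.5) never holds. Test (4.4) requires $\|\nabla f\|^2+y^2\le\epsilon_d^2(1+y^2)$, which implies $\|\nabla f\|\le\epsilon_d$. □

Theorems 5.1 and 5.3(i) match, apart from the logarithmic term, whenever $\epsilon_p\ge\epsilon_d$. In particular, the exponent of the target test at equal tolerances is exactly $11/6$.

Part (ii) places no restriction on the multiplier. For $\epsilon_p=\epsilon_d^{\,a}$ with $a>1$, it gives the exponent $\min\{\frac32+\frac a4,\frac{11}6\}$. This exceeds the unconstrained value $7/4$.

# 6 Conclusions

When second derivatives are bounded and Lipschitz continuous, Gauss–Newton methods can be accelerated without any rank assumption. The resulting bound (1.3) is optimal among deterministic first-derivative methods, up to a constant factor and an additive logarithm. Its small-residual term is what target following pays, and it lowers the cost of equality-constrained optimization from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-11/6})$. For the target test, the remaining gap to the unconstrained exponent $7/4$ cannot be closed.

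We have not determined the exact exponent for the weaker test (4.4) at equal tolerances. Our results place it between $7/4$ and $11/6$, and any improvement must use multipliers other than $c(x)/(f(x)-t)$ with $\|r(x,t)\|\le\epsilon_p$. The bounds for (4.3) also cease to match when $\epsilon_p$ is much smaller than $\epsilon_d$. Our lower bounds need dimensions that grow as the tolerances decrease, and they do not cover randomized methods. Finally, the algorithms use $L_1$ and $L_2$ explicitly, their numerical constants were chosen for the proofs, and inequality constraints are not treated.
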